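\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{fullpage}
\usepackage[numbers,sort,square]{natbib}
\usepackage{hyperref}

\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}[lem]{Theorem}
\newtheorem{prop}[lem]{Proposition}
\newtheorem{fact}[lem]{Fact}

\renewcommand{\epsilon}{\varepsilon}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\nm}[1]{\left\|#1\right\|}
\newcommand{\clip}{\operatorname{clip}_K}
\newcommand{\polylog}{\operatorname{polylog}}
\newcommand{\algo}{\texttt{Accelerated-DP-SRGD}}
\newcommand{\mypar}[1]{\smallskip\noindent\textbf{#1:}}

\title{A Short Proof of Near-Optimal Rates for Smooth DP-SCO\\ in One Epoch of $n^{1/4}$ Batches}
\author{Claude}
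\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Choquette-Choo, Ganesh and Thakurta showed that their algorithm \algo{} solves differentially private stochastic convex optimization with $O(1)$-smooth losses at the optimal rate, up to polylogarithmic factors, in one pass over the data. Their analysis needs $\sqrt n$ batch gradient steps in general, and about $n^{1/4}$ when the global minimizer lies in the constraint set.

We give a short proof of this theorem. It rests on one deterministic potential inequality, which bounds both the excess risk and the length of the projected gradient step. The step length in turn bounds the sensitivity. No decay of the gradient norm is needed, so the proof gives $n^{1/4}$ steps wherever the global minimizer lies, as those authors conjectured.
\end{abstract}

\section{Introduction}\label{sec:intro}

The optimal excess risk in differentially private stochastic convex optimization (DP-SCO) is known \citep{BST14,BFTT19}, and for smooth losses a linear number of gradients suffices to reach it \citep{FKT20,ZTC22}. Choquette-Choo, Ganesh and Thakurta \citep{CGT25} showed that these gradients can be grouped into few batches, with each example visited once. This paper reproves their theorem with a much shorter argument.

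\mypar{Problem definition}
Let $\calC\subseteq\mathbb R^p$ be closed and convex with diameter $R$. All norms are Euclidean. For each example $d$ in the support of a distribution $\calD$, the loss $f(\cdot,d)$ is convex on $\calC$, and its gradient there is $M$-Lipschitz and has norm at most $L$, where $L,M,R>0$. The losses are \emph{$O(1)$-smooth} if $M=O(L/R)$. From a stream of $n$ i.i.d.\ examples we want to minimize $F(x)=\Ex_{d\sim\calD}f(x,d)$ over $\calC$. We write $x^*$ for a minimizer over $\calC$, and $x^\dagger$ for a minimizer over $\mathbb R^p$ if there is one.

As in \citep{CGT25}, two datasets are neighbors if one arises from the other by setting the gradient of one example to zero. An algorithm is $(\epsilon,\delta)$-DP if its output laws $P,Q$ on any two neighbors satisfy $P(S)\le e^\epsilon Q(S)+\delta$ for all events $S$.\footnote{Our explicit bounds hold for all $\epsilon>0$ and $\delta\in(0,1)$. When we hide polylogarithmic factors we take $\epsilon\le\polylog(n,1/\delta)$. The Gaussian calibration in \citep[Corollary 5.7]{CGT25} needs such a restriction too. Statement numbers refer to the arXiv version of that paper.}

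\mypar{Our result}
We show that \algo, run for one epoch of $T\ge n^{1/4}$ batches, is $(\epsilon,\delta)$-DP and has excess risk
$\widetilde O\big(LR\big(\frac1{\sqrt n}+\frac{\sqrt p}{\epsilon n}\big)\big)$
on $O(1)$-smooth losses. This covers both cases of \citep[Theorem 4.2]{CGT25}, and answers the first open question of that paper. See Table~\ref{tab:comparison}.

\begin{table}[ht]
\centering
\begin{tabular}{|l||l|l|l|l|}
\hline
\textbf{Analysis} & \textbf{Gradients} & \textbf{Batch steps} & \textbf{Needs $x^\dagger\in\calC$} & \textbf{Convexity for privacy}\\
\hline\hline
This paper & $2n$ & $n^{1/4}$ & No & No\\
\hline\hline
\citep[Theorem 5.8]{CGT25} & $2n$ & $\widetilde\Theta(n^{1/4})$ & Yes & No\\
\hline
\citep[Theorem 5.12]{CGT25} & $2n$ & $\sqrt n$ & No & No\\
\hline
\citep{ZTC22} & $2n$ & $n$ & No & No\\
\hline
\citep{FKT20} & $n$ & $\widetilde\Theta(n)$ & No & Yes\\
\hline
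\end{tabular}
\caption{Single-epoch guarantees that reach the optimal rate up to polylogarithmic factors.}
\label{tab:comparison}
\end{table}

\mypar{The role of clipping}
The pseudocode in \citep{CGT25} does not clip. Their privacy proof treats the version that clips gradient differences, and then argues that the two versions usually agree. For $T\approx n^{1/4}$ that last step uses i.i.d.\ data. We prove both facts: the clipped algorithm is private on every dataset, and on i.i.d.\ data it agrees with the unclipped one with high probability. For $T\ge\sqrt n$ we also recover worst-case privacy without clipping. For $T\approx n^{1/4}$ the theorem has to be read with clipping, because the unclipped algorithm is not private on worst-case datasets (Appendix~\ref{app:clip}).

\mypar{Our analysis}
Low sensitivity follows if the query point moves by $O(R/t)$ in round $t$. In \citep{CGT25} this is derived from the decay of $\nm{\nabla F(x_t)}$, using $\nm{\nabla F(x)}^2\le 2M(F(x)-F(x^\dagger))$. Their risk bound itself involves all earlier gradient norms. This leads to two interlocking inductions, one on gradient norms and one on sensitivity, which close for sufficiently large $n$ \citep[Lemmas 5.4 and 5.5]{CGT25}. The constrained case then needs a separate argument.

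We bound the projected step directly. Its squared length already appears, with a negative sign, in the usual potential inequality for accelerated descent. If that term is kept, the sum that bounds the risk also bounds the step. Gradient norms then never enter, and the two cases become one.

\mypar{Comparison to relevant prior work}
The algorithm, the form of the potential, and the comparison of clipped and unclipped runs come from \citep{CGT25}. That paper also suggests that the projection should keep steps short when gradients stay large. Zhang, Tran and Cutkosky \citep{ZTC22} combined recursive gradients \citep{NLST17} with the binary tree mechanism \citep{DNPR10,CSS11}. We use their bound on sensitivity in terms of movement, and their split of the gradient error into a martingale and tree noise. Their query points move slowly because they are running averages \citep{Cut19}, which those of \algo{} are not. Dahan and Levy \citep{DL25} pair averaging with recursive gradients in a non-private accelerated method that does not need $x^\dagger\in\calC$. Reshef and Levy \citep{RL24} make its unaccelerated form private.

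\mypar{Other related work}
Our potential computation is the standard one for coupled gradient steps \citep{AO17,BG19}. Charging gradient errors to the diameter of the domain appears in \citep{dAs08}, and the leftover negative term is used to bound gradient mappings in \citep{GL16}. Inductions along a clipped run appear in \citep{GDG20}.

\subsection{Our Contribution}

\begin{enumerate}
\item \textbf{One lemma for risk and sensitivity} (Lemma~\ref{lem:potential}). We observe that the leftover term of the potential inequality supplies the sensitivity bound for \algo.
\item \textbf{$n^{1/4}$ steps for constrained problems} (Theorem~\ref{thm:main}). The resulting proof has explicit constants, holds for every $n$, and does not assume $x^\dagger\in\calC$.
\end{enumerate}

\section{Background}\label{sec:background}

\subsection{Projection and concentration}

Let $\Pi_\calC$ be the Euclidean projection onto $\calC$. It is nonexpansive, and its optimality condition reads
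\begin{equation}\label{eq:proj}
a^+=\Pi_\calC(a-q)\quad\Longrightarrow\quad \ip{q}{a^+-c}\le\ip{a^+-a}{c-a^+}\quad\text{for all }c\in\calC .
\end{equation}

\begin{fact}\label{fact:tails}
Let $\ell>0$.
(a) If $Z\sim\calN(0,I_p)$, then $\nm Z\le\sqrt p+\sqrt{2\ell}$ with probability at least $1-e^{-\ell}$ \citep[Theorem 5.6]{BLM13}.
(b) If $0=X_0,X_1,\dots,X_n$ is a martingale in $\mathbb R^p$ with increments of norm at most $b$, then $\max_j\nm{X_j}\le b\sqrt{2n\ell}$ with probability at least $1-2e^{-\ell}$ \citep[Theorem 3.5]{Pin94}.
\end{fact}

\subsection{Composition of Gaussian mechanisms}

\begin{fact}[\citep{BS16}]\label{fact:gauss}
Fix two datasets. Suppose vectors are released in sequence, the $j$th being a function of the data and the earlier releases, plus fresh $\calN(0,\sigma^2I_p)$ noise. Suppose that, for every value of the earlier releases, this function differs between the two datasets by at most $c_j$ in norm. Let $\rho=\sum_jc_j^2/(2\sigma^2)$. Then for every $\ell>0$, the two laws of the sequence satisfy the DP inequality with parameters $(\rho+2\sqrt{\rho\ell},\,e^{-\ell})$.
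\end{fact}

\section{The Algorithm}\label{sec:alg}

Split the stream into batches $\calB_0,\dots,\calB_{T-1}$ of size $B$, with $BT=n$.\footnote{If $T$ does not divide $n$, discard the remainder, which is less than half of the data.} Let $\clip(v)$ be the projection of $v$ onto the ball of radius $K$ about the origin. We use the weights
\[
\eta_t=\frac{t+1}2,\qquad A_t=\sum_{i=0}^t\eta_i=\frac{(t+1)(t+2)}4,\qquad \tau_t=\frac{\eta_t}{A_t}=\frac2{t+2}.
\]
Thus $\eta_{-1}=A_{-1}=0$, and $\eta_t^2\le A_t\le2\eta_t^2$ for $t\ge0$.

The noise comes from the binary tree mechanism. For each dyadic interval $J=\{j2^k,\dots,(j+1)2^k-1\}$ inside $\{0,\dots,T-1\}$, draw an independent $\xi_J\sim\calN(0,\sigma^2I_p)$. The binary expansion of $t+1$ partitions $\{0,\dots,t\}$ into dyadic intervals of distinct lengths. Let $N_t$ be the sum of their $\xi_J$.

\begin{algorithm}[ht]
\caption{\algo{} \citep{CGT25}, with clipping}\label{alg:main}
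\begin{algorithmic}[1]
\State Start from any $x_0=y_0=z_0\in\calC$, fixed in advance.
\For{$t=0,\dots,T-1$}
\State $\Delta_t(d)\gets\eta_t\nabla f(x_t,d)-\eta_{t-1}\nabla f(x_{t-1},d)$ \Comment{no second term when $t=0$}
\State $\Delta_t\gets\frac1B\sum_{d\in\calB_t}\clip(\Delta_t(d))$, \quad $G_t\gets\sum_{i\le t}\Delta_i+N_t$
\State $z_{t+1}\gets\Pi_\calC(z_t-G_t/\beta)$
\State $y_{t+1}\gets\Pi_\calC(x_t-G_t/(\beta\eta_t))$
\State $x_{t+1}\gets(1-\tau_{t+1})y_{t+1}+\tau_{t+1}z_{t+1}$
\EndFor
\State \Return $y_T$
\end{algorithmic}
\end{algorithm}

In the notation of \citep{CGT25}, $G_t=\eta_t\nabla_t-\beta\mathbf b_t$. The rates $\eta_t$ are an input to their algorithm, and they choose $t+1$. Our choice leaves $\nabla_t$ and $\tau_t$ unchanged and halves the $z$-step.

\section{Overview of the Analysis}\label{sec:overview}

The vector $G_t$ estimates $\eta_t\nabla F(x_t)$. We track its error and the rescaled step length,
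\[
e_t=G_t-\eta_t\nabla F(x_t),\qquad r_t=\eta_t\nm{y_{t+1}-x_t}.
\]
If the errors up to round $t$ are small, then the risk is small and $r_t\le2R$ (Lemma~\ref{lem:potential}). If $r_t\le2R$, then nothing is clipped in round $t+1$ (Lemma~\ref{lem:sens}). While nothing is clipped, the error is a bounded martingale plus tree noise, so it stays small. Privacy follows from clipping alone (Lemma~\ref{lem:tree}).

\begin{thm}[Simplified version of Theorem~\ref{thm:main}]\label{thm:simple}
Let the losses be $O(1)$-smooth, let $BT=n$, and let $T\ge n^{1/4}$. For suitable $K,\sigma,\beta$, Algorithm~\ref{alg:main} is $(\epsilon,\delta)$-DP, and
\[
F(y_T)-F(x^*)=O\left(LR\cdot\polylog(n,1/\delta)\cdot\left(\frac1{\sqrt n}+\frac{\sqrt p}{\epsilon n}\right)\right)
\]
both in expectation and with probability at least $1-\delta/n$. It makes one pass and computes at most two gradients per example.
\end{thm}

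\section{Utility and Privacy Analysis}\label{sec:analysis}

\subsection{Utility analysis}

The following lemma is deterministic and holds for arbitrary vectors $G_t$.

\begin{lem}[Risk and step length]\label{lem:potential}
Let $\beta\ge2M$ and $t<T$. If $\nm{e_i}\le\beta R/(10T)$ for all $i\le t$, then
\[
r_t\le2R\qquad\text{and}\qquad F(y_{t+1})-F(x^*)\le\beta R^2/A_t .
\]
\end{lem}

\begin{proof}
Put $h_t=F(y_t)-F(x^*)$ and $\Phi_t=A_{t-1}h_t+\frac\beta2\nm{z_t-x^*}^2\ge0$. We first show that in every round, whatever the errors,
\begin{equation}\label{eq:drop}
\Phi_{t+1}-\Phi_t+\frac\beta4r_t^2\le\nm{e_t}(R+2r_t).
\end{equation}
Let $s=y_{t+1}-x_t$ and $w=z_{t+1}-z_t$. Alongside $x_t=(1-\tau_t)y_t+\tau_tz_t$, consider the points
\[
u=(1-\tau_t)y_t+\tau_tx^*,\qquad v=(1-\tau_t)y_t+\tau_tz_{t+1}=x_t+\tau_tw
\]
of $\calC$. Smoothness and then convexity give $F(y_{t+1})\le F(u)+\ip{\nabla F(x_t)}{y_{t+1}-u}+\frac M2\nm s^2$. Also $F(u)\le(1-\tau_t)F(y_t)+\tau_tF(x^*)$. Hence
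\begin{equation}\label{eq:descent}
A_th_{t+1}-A_{t-1}h_t\le A_t\ip{\nabla F(x_t)}{y_{t+1}-u}+\frac M2A_t\nm s^2 .
\end{equation}
Since $A_t\nabla F(x_t)=(G_t-e_t)/\tau_t$, the first term on the right is the sum of the three left sides below. We bound the first two by \eqref{eq:proj}, applied to the $y$-step and the $z$-step, and the third by Cauchy--Schwarz:
\begin{align}
\tfrac1{\tau_t}\ip{G_t}{y_{t+1}-v}
&\le\beta A_t\ip{s}{\tau_tw-s}=\beta\ip{\eta_ts}{w}-\beta A_t\nm s^2
\le\tfrac\beta2\nm w^2-\tfrac\beta2A_t\nm s^2,\label{eq:ystep}\\
\tfrac1{\tau_t}\ip{G_t}{v-u}
&=\ip{G_t}{z_{t+1}-x^*}\le\beta\ip{w}{x^*-z_{t+1}}\nonumber\\
&=\tfrac\beta2\left(\nm{z_t-x^*}^2-\nm{z_{t+1}-x^*}^2-\nm w^2\right),\label{eq:zstep}\\
-\tfrac1{\tau_t}\ip{e_t}{y_{t+1}-u}
&=-\ip{e_t}{s/\tau_t+z_t-x^*}\le\nm{e_t}(2r_t+R).\label{eq:error}
\end{align}
Here \eqref{eq:ystep} uses $\eta_t^2\le A_t$, and \eqref{eq:error} uses $1/\tau_t\le2\eta_t$. Substitute these into \eqref{eq:descent}. The $\nm w^2$ terms cancel, and $\frac{\beta-M}2A_t\nm s^2\ge\frac\beta4r_t^2$. This proves \eqref{eq:drop}.

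Now let $r=\max_{i\le t}r_i$, and sum \eqref{eq:drop} over rounds $0,\dots,t$. Since $\Phi_0\le\beta R^2/2$,
\begin{equation}\label{eq:sum}
\Phi_{t+1}+\frac\beta4r^2\le\frac{\beta R^2}2+\frac{\beta R}{10}(R+2r).
\end{equation}
Dropping $\Phi_{t+1}\ge0$ leaves $(r-2R)(5r+6R)\le0$, so $r\le2R$. The right side of \eqref{eq:sum} is therefore at most $\beta R^2$, and so is $A_th_{t+1}$.
\end{proof}

\subsection{Sensitivity, privacy, and the DP-SCO bound}

For a parameter $\lambda\ge1$, set
\begin{equation}\label{eq:params}
\begin{aligned}
\ell&=\epsilon+\ln\frac{3n^2}\delta, &\qquad K&=\frac L2+3MR, &\qquad \sigma&=\frac{2K\ell}{\epsilon B},\\
\nu&=3\sigma\ell\sqrt p, & E&=\frac{\lambda K\sqrt n}B+\nu, & \beta&=2M+\frac{10TE}R .
\end{aligned}
\end{equation}
Here $\nu$ will bound the noise and $E$ will bound the error. The target risk is
\[
\alpha_\lambda:=\frac{4\beta R^2}{T^2}=\frac{8MR^2}{T^2}+40KR\left(\frac\lambda{\sqrt n}+\frac{6\ell^2\sqrt p}{\epsilon n}\right).
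\]

\begin{lem}[Sensitivity]\label{lem:sens}
Let $f(\cdot,d)$ have an $M$-Lipschitz gradient of norm at most $L$ on $\calC$. Then $\nm{\Delta_0(d)}\le K$, and $r_t\le2R$ implies $\nm{\Delta_{t+1}(d)}\le K$.
\end{lem}

\begin{proof}
First, $\nm{\Delta_0(d)}\le L/2$. Next, $x_{t+1}-x_t=(y_{t+1}-x_t)+\tau_{t+1}(z_{t+1}-y_{t+1})$ and $\eta_t\tau_{t+1}\le1$, so $\eta_t\nm{x_{t+1}-x_t}\le r_t+R\le3R$. Therefore
\[
\nm{\Delta_{t+1}(d)}=\nm{\tfrac12\nabla f(x_{t+1},d)+\eta_t\big(\nabla f(x_{t+1},d)-\nabla f(x_t,d)\big)}\le\frac L2+3MR.\qedhere
\]
\end{proof}

\begin{lem}[Binary tree mechanism]\label{lem:tree}
Algorithm~\ref{alg:main} is $(\epsilon,e^{-\ell})$-DP for arbitrary differentiable losses. With probability at least $1-Te^{-\ell}$, we have $\max_t\nm{N_t}\le\nu$.
\end{lem}

\begin{proof}
The dyadic intervals have at most $1+\log_2T\le\ell$ distinct lengths. Imagine releasing $\sum_{i\in J}\Delta_i+\xi_J$ in round $\max J$, for every $J$. The releases before round $t$ determine $x_0,\dots,x_t$, and all the releases together determine $y_T$. Given the earlier releases, zeroing out an example of batch $i$ changes the sum for $J$ by at most $K/B$ if $i\in J$, and not at all otherwise. So Fact~\ref{fact:gauss} applies with $\rho\le\ell K^2/(2B^2\sigma^2)=\epsilon^2/(8\ell)$. As $\ell\ge\epsilon$, we get $\rho+2\sqrt{\rho\ell}\le\epsilon/8+\epsilon/\sqrt2\le\epsilon$.

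Each $N_t$ is a sum of at most $\ell$ of the $\xi_J$. By Fact~\ref{fact:tails}(a), $\nm{N_t}\le\sigma\sqrt\ell(\sqrt p+\sqrt{2\ell})\le\nu$ except with probability $e^{-\ell}$. Take a union bound over $t$.
\end{proof}

\begin{thm}\label{thm:main}
Let $BT=n$, and use \eqref{eq:params} with $\lambda=\sqrt{8\ell}$. Then Algorithm~\ref{alg:main} is $(\epsilon,\delta)$-DP. With probability at least $1-\delta/n$ over the data and the noise, clipping changes no vector and $F(y_T)-F(x^*)\le\alpha_\lambda$. Consequently $\Ex F(y_T)-F(x^*)\le\alpha_\lambda+LR/n$. Both risk bounds also hold if clipping is omitted.
\end{thm}

\begin{proof}
Privacy is Lemma~\ref{lem:tree}. Let $\mu_i=\Ex_{d\sim\calD}\clip(\Delta_i(d))$, with the iterates held fixed, and let $S_t=\sum_{i\le t}(\Delta_i-\mu_i)$. Condition on the noise and reveal the examples one at a time. The points $x_i,x_{i-1}$ depend only on batches before $\calB_i$. So the $n$ vectors $(\clip(\Delta_i(d))-\mu_i)/B$, for $d\in\calB_i$ and $i<T$, are martingale differences of norm at most $2K/B$. By Fact~\ref{fact:tails}(b) and Lemma~\ref{lem:tree}, except with probability $(T+2)e^{-\ell}\le\delta/n$,
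\begin{equation}\label{eq:good}
\nm{S_t+N_t}\le\frac{K\sqrt{8n\ell}}B+\nu=E\le\frac{\beta R}{10T}\qquad\text{for all }t<T .
\end{equation}

Assume \eqref{eq:good}. We show by induction on $t$ that $r_t\le2R$. Suppose $r_i\le2R$ for all $i<t$. By Lemma~\ref{lem:sens}, clipping leaves $\Delta_i(d)$ unchanged for every $i\le t$ and every $d$ in the support of $\calD$. Hence $\mu_i=\eta_i\nabla F(x_i)-\eta_{i-1}\nabla F(x_{i-1})$ for $i\le t$. These means telescope, so
\begin{equation}\label{eq:identity}
e_i=S_i+N_i\qquad\text{for all }i\le t .
\end{equation}
By \eqref{eq:good}, Lemma~\ref{lem:potential} applies and gives $r_t\le2R$. This completes the induction, and shows that nothing is clipped. At $t=T-1$ the same lemma gives $F(y_T)-F(x^*)\le\beta R^2/A_{T-1}\le\alpha_\lambda$.

On the event \eqref{eq:good} the unclipped run coincides with the clipped one. Off this event, the excess risk of either run is at most $LR$.
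\end{proof}

If $M=O(L/R)$ and $T\ge n^{1/4}$, then $K=O(L)$ and $MR^2/T^2=O(LR/\sqrt n)$. This completes the proof of Theorem~\ref{thm:simple}. The remaining results are supplements to it.

\subsection{Removing clipping}

For $T\ge\sqrt n$, \citep[Theorem 5.12]{CGT25} states two refinements: no clipping is needed, and the $1/\sqrt n$ term has no logarithmic factor. Both follow from the same inequalities.

\begin{thm}\label{thm:small}
Let $BT=n$ with $T\ge\sqrt n$, and use \eqref{eq:params} with $\lambda=1$. For the losses of Section~\ref{sec:intro}, Algorithm~\ref{alg:main} without clipping is $(\epsilon,\delta)$-DP and satisfies $\Ex F(y_T)-F(x^*)\le\alpha_1+LR/n$.
\end{thm}

\begin{proof}
Fix noise with $\max_t\nm{N_t}\le\nu$, and run the clipped algorithm on any dataset. Since $B\le\sqrt n$, we have $\nm{G_t}\le TK+\nu\le TE$. Nonexpansiveness gives $r_t\le\nm{G_t}/\beta\le R/10$, so by Lemma~\ref{lem:sens} nothing is clipped. On every dataset, the two versions are thus within total variation distance $Te^{-\ell}$. By Lemma~\ref{lem:tree}, the unclipped one is $(\epsilon,\delta')$-DP with $\delta'=e^{-\ell}+(1+e^\epsilon)Te^{-\ell}\le\delta$.

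For the same fixed noise and i.i.d.\ data, \eqref{eq:identity} holds in every round. The martingale differences are orthogonal and have second moment at most $K^2/B^2$. Hence $\Ex\nm{e_t}^2\le nK^2/B^2+\nu^2\le E^2$. Maximizing over $r_t$ in \eqref{eq:drop} gives $\Phi_{t+1}-\Phi_t\le R\nm{e_t}+4\nm{e_t}^2/\beta$, so
\[
\Ex\Phi_T\le\frac{\beta R^2}2+TRE+\frac{4TE^2}\beta\le\beta R^2 .
\]
Divide by $A_{T-1}\ge T^2/4$. The excluded values of the noise add at most $LR/n$.
\end{proof}

\subsection{An averaged variant}

If one is willing to change the algorithm, the step bound can be built in. The update below is that of Lan's accelerated method \citep{Lan12}, and averaging plays the same role here as in \citep{ZTC22,DL25}. Neither induction nor tail bounds are then needed.

\begin{prop}
In Algorithm~\ref{alg:main}, replace the $y$-step by $y_{t+1}=(1-\tau_t)y_t+\tau_tz_{t+1}$. Take $\beta=M$, and $K,\sigma$ from \eqref{eq:params}. The result is $(\epsilon,\delta)$-DP. For the losses of Section~\ref{sec:intro} it never clips, and
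\[
\Ex F(y_T)-F(x^*)\le\frac{2MR^2}{T^2}+4KR\left(\frac1{\sqrt n}+\frac{2\ell^{3/2}\sqrt p}{\epsilon n}\right).
\]
\end{prop}

\begin{proof}
Lemmas~\ref{lem:sens} and~\ref{lem:tree}, and inequalities \eqref{eq:descent} and \eqref{eq:zstep}, do not use the form of the $y$-step. Now $y_{t+1}=v$ and $s=\tau_tw$, so $r_t^2\le A_t\nm s^2\le\nm w^2\le R^2$. Hence nothing is clipped, \eqref{eq:identity} holds, and second moments give $\Ex\nm{e_t}\le K\sqrt n/B+\sigma\sqrt{p\ell}$. By \eqref{eq:descent} and \eqref{eq:zstep},
\[
\Phi_{t+1}-\Phi_t\le-\ip{e_t}{z_{t+1}-x^*}\le R\nm{e_t}.
\]
Sum over $t$, take expectations, and divide by $A_{T-1}\ge T^2/4$.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{AO17} Z.~Allen-Zhu and L.~Orecchia. Linear coupling: An ultimate unification of gradient and mirror descent. \emph{ITCS}, 2017.

\bibitem{BG19} N.~Bansal and A.~Gupta. Potential-function proofs for gradient methods. \emph{Theory of Computing}, 15, 2019.

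\bibitem{BFTT19} R.~Bassily, V.~Feldman, K.~Talwar, and A.~Thakurta. Private stochastic convex optimization with optimal rates. \emph{NeurIPS}, 2019.

\bibitem{BST14} R.~Bassily, A.~Smith, and A.~Thakurta. Private empirical risk minimization: Efficient algorithms and tight error bounds. \emph{FOCS}, 2014.

\bibitem{BLM13} S.~Boucheron, G.~Lugosi, and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.

\bibitem{BS16} M.~Bun and T.~Steinke. Concentrated differential privacy: Simplifications, extensions, and lower bounds. \emph{TCC}, 2016.

\bibitem{CSS11} T.-H.~H.~Chan, E.~Shi, and D.~Song. Private and continual release of statistics. \emph{ACM TISSEC}, 14(3), 2011.

\bibitem{CGT25} C.~A.~Choquette-Choo, A.~Ganesh, and A.~Thakurta. Optimal rates for $O(1)$-smooth DP-SCO with a single epoch and large batches. arXiv:2406.02716, 2024. Conference version in \emph{ALT}, PMLR 272:315--348, 2025.

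\bibitem{Cut19} A.~Cutkosky. Anytime online-to-batch, optimism and acceleration. \emph{ICML}, 2019.

\bibitem{DL25} T.~Dahan and K.~Y.~Levy. Do stochastic, feel noiseless: Stable stochastic optimization via a double momentum mechanism. \emph{ICLR}, 2025. arXiv:2304.04172.

\bibitem{dAs08} A.~d'Aspremont. Smooth optimization with approximate gradient. \emph{SIAM Journal on Optimization}, 19(3), 2008.

\bibitem{DNPR10} C.~Dwork, M.~Naor, T.~Pitassi, and G.~N.~Rothblum. Differential privacy under continual observation. \emph{STOC}, 2010.

\bibitem{FKT20} V.~Feldman, T.~Koren, and K.~Talwar. Private stochastic convex optimization: Optimal rates in linear time. \emph{STOC}, 2020.

\bibitem{GL16} S.~Ghadimi and G.~Lan. Accelerated gradient methods for nonconvex nonlinear and stochastic programming. \emph{Mathematical Programming}, 156, 2016.

\bibitem{GDG20} E.~Gorbunov, M.~Danilova, and A.~Gasnikov. Stochastic optimization with heavy-tailed noise via accelerated gradient clipping. \emph{NeurIPS}, 2020.

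\bibitem{Lan12} G.~Lan. An optimal method for stochastic composite optimization. \emph{Mathematical Programming}, 133, 2012.

\bibitem{NLST17} L.~M.~Nguyen, J.~Liu, K.~Scheinberg, and M.~Tak\'a\v{c}. SARAH: A novel method for machine learning problems using stochastic recursive gradient. \emph{ICML}, 2017.

\bibitem{Pin94} I.~Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. \emph{Annals of Probability}, 22(4), 1994. arXiv:1208.2200.

\bibitem{RL24} R.~Reshef and K.~Y.~Levy. Private and federated stochastic convex optimization: Efficient strategies for centralized systems. \emph{ICML}, 2024. arXiv:2407.12396.

\bibitem{ZTC22} Q.~Zhang, H.~Tran, and A.~Cutkosky. Differentially private online-to-batch for smooth losses. \emph{NeurIPS}, 2022. arXiv:2210.06593.

\end{thebibliography}

\appendix

\section{Clipping Is Needed for Large Batches}\label{app:clip}

This appendix explains why the privacy claim for $T\approx n^{1/4}$ is stated with clipping. No proof above depends on it. For $\epsilon=1$ and $\delta=1/n$, the hypotheses below cover the parameters of Theorem~\ref{thm:main} and those of \citep[Theorem 5.8]{CGT25}. The four losses used have $L=M=R=1$, and they support a distribution with $x^\dagger=1/2$.

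\begin{prop}
Let $\calC=[0,1]$, $x_0=z_0=0$, $\tau_t=2/(t+2)$, and $\eta_t=c(t+1)$ with $c\in\{\frac12,1\}$. Suppose that $T=\widetilde\Theta(n^{1/4})$, that $1\le\beta\le\polylog(n)$, and that $\max_t|N_t|\le\polylog(n)/B$ with probability $1-o(1)$. For large $n$, Algorithm~\ref{alg:main} without clipping is not $(1,1/n)$-DP on datasets with losses in $\{0,\,x,\,-x,\,x^2/2\}$.
\end{prop}

\begin{proof}
Let $t_0=\lfloor T/2\rfloor$, $k=\lfloor T^{1/3}\rfloor$, $m=t_0+k$, and $a_t=\max\{0,\min\{t-t_0,\,T-1-t\}\}$. Fill batch $t$ with copies of the loss $-(a_t-a_{t-1})x$. Replace one example of batch $m+1$ by $x^2/2$ to obtain $D$, and zero out that example to obtain $D'$. Its gradient difference is $W=\eta_{m+1}x_{m+1}-\eta_mx_m$ on $D$, and $W=0$ on $D'$. For some fixed $\nu'\le\polylog(n)/B$, with probability $1-o(1)$ either run satisfies
\[
\big|G_t+ca_t-\mathbf 1\{t>m\}\,W/B\big|\le\nu'\qquad\text{for all }t .
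\]
Assume this event. Since $|W|\le T$ and $T^2/B=o(1)$, we have $G_t=-ca_t+o(1/T)$ uniformly in $t$.

\emph{On $D$, $W$ is large.} The quantity $\max\{x_t,z_t\}$ grows by at most $2|G_t|$ per round, so $x_{t_0}=o(1)$. For $t_0\le t\le m$ we have $|x_{t+1}-x_t|\le|G_t|/(\beta\eta_t)+\tau_{t+1}=O(k/T)$. So $x_m=o(1)$, and the projection defining $y_{m+1}$ is inactive. Therefore, for large $n$,
\[
W\ge\eta_m(x_{m+1}-x_m)\ge-G_m/\beta-\eta_m\tau_{m+1}\ge(ck-1)/\beta-2>2B\nu' .
\]

\emph{The output reveals $W$.} We have $G_t<0$ for $t_0<t\le T-2$, and $G_t\le-T/10$ for $\Omega(T)$ consecutive rounds in this range. The first of those rounds sends $z$ to $1$. In each of them, $x_{t+1}\ge y_{t+1}\ge\min\{1,\,x_t+1/(10\beta)\}$, so $x$ also reaches $1$. Both stay there while $G_t<0$. Thus $x_{T-1}=1$ and $y_T=\Pi_\calC(1-G_{T-1}/(\beta\eta_{T-1}))$ in either run.

Finally $a_{T-1}=0$, so $G_{T-1}>\nu'$ on $D$ and $G_{T-1}\le\nu'$ on $D'$. The event $y_T<1-\nu'/(\beta\eta_{T-1})$ therefore has probability $1-o(1)$ on $D$ and $o(1)$ on $D'$.
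\end{proof}

\end{document}
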